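# Full Implementation Can Require One Informed Agent and One Bit per Undesired Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan (2025) shows that noisy signals about other agents' types can make a social choice function fully implementable. The sufficient condition assigns each undesired equilibrium that survives at the prior to a different agent, who receives a binary signal. We ask how far this can be improved within the same model, which has finitely many outcomes, deterministic mechanisms, pure strategies, and implementation after each realization of the signals. For every pattern of which agents can potentially undermine which surviving equilibria, we construct an environment in which the condition is necessary as well as sufficient, whatever signals are used. We also construct environments with $m$ undesired equilibria in which the signals need $m$ bits and must almost reveal the state. Fewer agents suffice when the recipients have no private information. One signal then lets an agent eliminate at least half of the equilibria she can potentially undermine, and one half is best possible.

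## 1 Introduction

A planner who wants every equilibrium of her mechanism to be desirable must give someone a reason to expose each undesirable one. Whether an agent has such a reason depends on her beliefs, so the planner may gain when agents learn about one another. Yan (2025) makes this point and gives a sufficient condition for signals to restore full implementation. The condition is expensive. Each equilibrium that cannot be exposed at the prior needs its own agent and its own bit of information, and that agent is excused from exposing anything else. An environment with $n$ agents is therefore covered only if at most $n-1$ such equilibria exist. It is natural to suspect that a better signal would let one agent do the work of many. Our main finding is that, in the worst case, neither the number of agents nor the number of bits can be reduced at all.

As an example, consider a manager who would like to expose an analyst's misreporting. She does so by proposing a bet: a change to the firm's decision rule that would not help her if the analyst were honest. A signal that makes one bet acceptable can spoil another. In Section 4 the manager has two possible types and faces any number of misreporting schemes. A binary signal lets her expose any one of them, but no signal lets her expose two.

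Section 5 gives two lower bounds. Theorem 1 is a converse to Yan's theorem. We may prescribe which agents are able to act against which equilibria, and obtain an environment in which some signal structure works if and only if Yan's condition holds. The construction uses privately informed recipients who are indifferent about their own reports. Theorem 2 concerns recipients without private information. It gives an environment with exactly $m$ undesired equilibria in which signals with $k_1,\dots,k_r$ realizations suffice if and only if $\sum_i\lfloor\log_2 k_i\rfloor\ge m$. Every successful signal structure in this environment almost reveals the state.

Section 6 shows where improvement is possible. For an agent without private information, two signals between them handle every equilibrium that she can potentially undermine. One signal suffices if she has a unique favorite state, but not in general. Suppose that $m$ equilibria survive at the prior and that other agents take care of the rest. It is then enough that each survivor can be potentially undermined by more than $\log_2 m$ such agents. The corresponding number for privately informed agents is exactly $m$.

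**Related Literature.** The framework is that of Postlewaite and Schmeidler (1986), Palfrey and Srivastava (1989), and Jackson (1991). The closest work is Yan (2025), from which we take the model, the notion of potential undermining, and the device of swapping two outcomes. We know of no earlier lower bound for this problem, and of no earlier relaxation of the requirement that the agents be distinct. Other work makes full implementation easier by giving the planner more instruments: side payments in Matsushima (1993), approximation by lotteries in Serrano and Vohra (2005), and unrestricted transfers in Whitmeyer (2026). Our lower bounds hold the outcome set fixed. Bounds on the number of signal realizations have been studied for auction revenue by Emek et al. (2012).

We borrow two tools. The first lower bound uses the scoring rule of Brier (1950) to exploit differences in beliefs across types, in the spirit of Crémer and McLean (1988). The positive result builds a signal by splitting the prior, as in Aumann and Maschler (1995) and Kamenica and Gentzkow (2011).

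## 2 Model

There are $n\ge3$ agents, a finite outcome set $A$, and finite type sets $\Theta_i$. The state $\theta\in\Theta=\prod_i\Theta_i$ is drawn from a full-support prior $\mu$. Agent $i$ has utility $u_i(a,\theta_i)$. Throughout, the environment is *economic*: at every state and every outcome, at least two agents strictly prefer some other outcome.

A social choice function (SCF) is a map $F:\Theta\to A$. It is *incentive-compatible* if truth-telling is a Bayesian equilibrium of its direct mechanism. It is *fully implementable* if some deterministic mechanism has a pure-strategy Bayesian equilibrium and all such equilibria yield $F$.

A *deception* $\alpha$ is a profile of maps $\alpha_i:\Theta_i\to\Theta_i$. When agent $i$ is understood, we write $z$ for an element of $\Theta_{-i}$ and $\alpha z$ for $\alpha_{-i}(z)$.

**Definition 1.** A proposal $y:\Theta_{-i}\to A$ is *admissible* for agent $i$ if
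$$\mathbb E[u_i(y(z),\theta_i)\mid\theta_i]\le \mathbb E[u_i(F(\theta_i,z),\theta_i)\mid\theta_i]\quad\text{for every }\theta_i .$$
Agent $i$ *undermines* $\alpha$ if, for some admissible $y$ and some type $\theta_i$,
$$\mathbb E[u_i(y(\alpha z),\theta_i)\mid\theta_i]> \mathbb E[u_i(F(\alpha_i(\theta_i),\alpha z),\theta_i)\mid\theta_i].$$

We use the following form of Theorem 1 of Jackson (1991). In an economic environment with at least three agents and full-support beliefs, $F$ is fully implementable if and only if it is incentive-compatible and every $\alpha$ with $F\circ\alpha\ne F$ is undermined by some agent. The beliefs need not come from a common prior.

A *signal* for agent $i$ is a map $\sigma_i:\Theta_{-i}\to\Delta(\zeta_i)$, where $\zeta_i$ is finite and every realization has positive probability at every $z$. After realization $s$, type $\theta_i$ holds a belief proportional to $\mu(\theta_i,z)\sigma_i(s\mid z)$. Signals are independent given the state, so every profile of realizations can occur.

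Following Yan, $F$ is *fully implementable with respect to* $\{\sigma_i\}$ if it is fully implementable at the beliefs generated by each profile of realizations. The mechanism may thus depend on that profile. We make no claim about the problem in which a single mechanism must also elicit the realizations.

## 3 Signals and the direct mechanism

Let $\mathcal A_F$ be the set of deceptions with $F\circ\alpha\ne F$ that are equilibria of the direct mechanism at the prior. Let $\mathcal A_F^u$ consist of those that some agent undermines at the prior. We call the members of $\mathcal A_F\setminus\mathcal A_F^u$ *surviving*.

Say that agent $i$ *removes* $\alpha$ with $\sigma_i$ if she undermines it after every realization. Implementation is then a covering problem.

**Lemma 1.** *(a) If $F$ is fully implementable with respect to $\{\sigma_i\}$, then every member of $\mathcal A_F$ is removed by some agent.*

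*(b) The converse holds if $F$ is incentive-compatible and informative signals go only to agents for whom truth-telling is dominant.*

The reduction to equilibria of the direct mechanism goes back to Mookherjee and Reichelstein (1990) and is also used by Yan. We next restate Yan's Definition 5.

**Definition 2.** A profile $z$ is a *witness* against $\alpha$ for agent $i$ if
$$u_i(F(\theta_i,z),\theta_i)\ge u_i(F(\theta_i,\alpha z),\theta_i)$$
for all $\theta_i$, with strict inequality for some $\theta_i$. Agent $i$ can *potentially undermine* $\alpha$ if truth-telling is dominant for her and she has witnesses $z,z'$ with $\alpha z\neq\alpha z'$, $\alpha\alpha z\ne z'$, and $\alpha\alpha z'\ne z$.

The definition allows one witness to be the image of the other. This occurs in Propositions 1 and 2, but neither lower bound in Section 5 relies on it.

**Definition 3.** The *assignment condition* holds if there is a set $J'$ of agents such that the surviving deceptions can be potentially undermined by distinct members of $J'$, and every member of $\mathcal A_F^u$ is undermined at the prior by an agent outside $J'$.

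Yan's Theorem 1 states that an incentive-compatible SCF satisfying the assignment condition is fully implementable with respect to some signal structure. The signals used there are binary.

Several proposals below are *swaps*: they agree with $F$ except that the outcomes at two profiles $z$ are exchanged. The proposer's payoff will never depend on her own report, so that report can be fixed arbitrarily.

## 4 An illustrative example

An analyst learns that demand is high ($H$), moderate ($M$), or low for one of $m\ge2$ reasons ($L_1,\dots,L_m$). The SCF expands the business at $H$, holds it steady at $M$, and closes it otherwise. The analyst is indifferent among the three outcomes. Three bystanders, each of whom likes just one outcome, make the environment economic.

The manager is either bold or cautious. The bold type gets $1$ from expanding and $0$ otherwise. The cautious type gets $0$ from closing and $1$ otherwise. The prior is proportional to the following weights.

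| | $H$ | $M$ | each $L_k$ |
|---|---|---|---|
| bold | 1 | 1 | 9 |
| cautious | 2 | 1 | 9 |

Under the deception $\alpha^j$, the manager is truthful and the analyst reports according to
$$H\mapsto M,\qquad M\mapsto L_j,\qquad L_j\mapsto L_j,\qquad L_k\mapsto H\quad(k\ne j).$$
Each $\alpha^j$ belongs to $\mathcal A_F$. The manager can potentially undermine it, with witnesses $H$ and $M$.

**Proposition 1.** *The manager can remove any one of $\alpha^1,\dots,\alpha^m$ with a binary signal. No signal lets her remove two of them.*

*Proof.* To remove $\alpha^j$, tell her whether the analyst's type lies in $\{H,L_j\}$, with a small error probability. After "yes", swapping the outcomes at $H$ and $M$ is admissible and benefits the bold type. After "no", swapping the outcomes at $M$ and $L_j$ is admissible and benefits the cautious type.

Now fix any signal and $j\ne k$. Write $\ell_H,\ell_M,\ell_1,\dots,\ell_m$ for the likelihoods of a realization. Each of them sums to one over realizations, so some realization has
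$$9\ell_j>4(\ell_H+\ell_M).$$
In unnormalized terms, an admissible $y$ gives the bold type at most $\ell_H$ under truth-telling, and the cautious type at most $2\ell_H+\ell_M$. In particular, $y$ closes at $L_j$.

Under $\alpha^j$ the reports are $H$, $M$, and $L_j$. The only possible gain is for the bold type at $M$. Expanding at $M$ is admissible only if $\ell_M\le\ell_H$.

Under $\alpha^k$ the report $H$ has weight at least $9\ell_j$, the report $M$ has weight at most $2\ell_H$, and the report $L_k$ has weight $\ell_M+9\ell_k$. A gain at $L_k$ requires $9\ell_k\le2\ell_H+\ell_M$. The gains at $M$ and $L_k$ therefore total at most $4\ell_H+2\ell_M<9\ell_j$, so the proposer must keep her payoff at $H$.

For the bold type this leaves nothing to spend. The cautious type can gain only by staying open at $L_k$. That forces her to close at $M$ and requires $9\ell_k\le\ell_M$. Her net gain is $\ell_M+9\ell_k-2\ell_H\le2(\ell_M-\ell_H)$, which is positive only if $\ell_M>\ell_H$.

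Hence she cannot undermine both deceptions after this realization. ∎

The example does not yet show that the assignment condition is needed. The direct mechanism has many other equilibria, and other agents might help. The next section controls all equilibria and all agents at once.

## 5 Two lower bounds

We first prescribe who can act against which deception. In the statement, $D_1$ indexes the surviving deceptions, and $D_0$ indexes deceptions that are already undermined by prescribed agents.

**Theorem 1.** *Let $J$ be a finite set with $|J|\ge2$, and let $D$ be a nonempty finite set, split into disjoint parts $D_0$ and $D_1$. For each $d\in D$ fix $N(d)\subseteq J$, nonempty if $d\in D_0$. There are an economic environment with agents $\{0\}\cup J$, an incentive-compatible SCF $F$, and distinct deceptions $\alpha^d\in\mathcal A_F$ with the following properties.*

*(a) The surviving deceptions are exactly the $\alpha^d$ with $d\in D_1$. The agents who can potentially undermine $\alpha^d$ are exactly those in $N(d)$. For $d\in D_0$, these are also exactly the agents who undermine $\alpha^d$ at the prior. Agent $0$ undermines every other member of $\mathcal A_F$ at the prior.*

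*(b) $F$ is fully implementable with respect to some signal structure if and only if the assignment condition holds.*

Part (b) allows signals of any finite size to all agents. Both halves of the assignment condition are therefore needed. One agent may be unable to remove two surviving deceptions. She may also be unable to remove one without losing her power over a deception she already undermined. Taking $D_0=\varnothing$ and $N(d)=J$ shows that Yan's limit of $n-1$ surviving deceptions is exact.

**Corollary 1.** *For every $n\ge3$ and $m\ge1$ there are an economic environment with $n$ agents and an incentive-compatible SCF with $m$ surviving deceptions, each of which can be potentially undermined by the same $n-1$ agents. Some signal structure makes the SCF fully implementable if and only if $m\le n-1$, and any that does is informative for at least $m$ agents.*

The construction gives each recipient two types whose admissibility constraints add up to a proper scoring rule. Whatever her signal, these types confine her proposals to trades within blocks of states, with one block for each deception. After some realization, undermining $\alpha^d$ for $d\in D_1$ then requires block $d$ to be more likely than all other blocks together. This can be true of only one block.

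Our second bound concerns the amount of information. Its recipients have a single type, like the recipient in Yan's example.

**Theorem 2.** *Let $m,r\ge1$ and $\eta\in(0,1)$. There are an economic environment with independent types and an incentive-compatible SCF $F$ with $|\mathcal A_F|=m$ and $\mathcal A_F^u=\varnothing$. Among the agents are $r$ observers, each of whom has a single type and can potentially undermine every member of $\mathcal A_F$. Moreover:*

*(a) $F$ is fully implementable with respect to some signal structure giving observer $i$ at most $k_i$ realizations if and only if*
$$\sum_{i=1}^r\lfloor\log_2k_i\rfloor\ge m .$$

*(b) No state has prior probability above $2^{-m}$. Yet whenever $F$ is fully implementable with respect to $\{\sigma_i\}$, the state can be guessed from the observers' realizations with probability at least $1-\eta$.*

Here a single observer can do all the work, but she needs exactly $2^m$ realizations. With binary signals, $m$ distinct observers are needed. The reason is that the state contains $m$ independent bits, and an observer can remove the $j$th deception only if she nearly always learns the $j$th bit.

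## 6 A weaker sufficient condition

Theorem 2 leaves open whether agents without private information can always take on many deceptions when given large signals. They can take on at least half. For an agent with a single type, identify states with $\Theta_{-i}$ and let $v(z)$ be her utility from $F(z)$. A *favorite state* is a maximizer of $v$.

**Theorem 3.** *Suppose agent $i$ has a single type. There are two signals, each with $|\Theta_{-i}|$ realizations, such that every deception she can potentially undermine is removed with at least one of them. If she has a unique favorite state, one signal removes all of these deceptions.*

The signals do not depend on the deceptions. Each nearly reveals the state and places its remaining probability mostly on states that the agent likes. A deception can escape only if it moves a designated favorite state, and no other, out of the set of favorites. Changing the designated state catches the deceptions that escaped.

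**Corollary 2.** *Let $F$ be incentive-compatible with $m\ge1$ surviving deceptions. Let $J$ be a set of single-type agents such that every member of $\mathcal A_F^u$ is undermined at the prior by an agent outside $J$. Suppose each surviving deception can be potentially undermined either by more than $\log_2m$ members of $J$, or by one member with a unique favorite state. Then $F$ is fully implementable with respect to some signal structure.*

For privately informed agents, Corollary 1 shows that even $m-1$ candidates per deception do not suffice, while $m$ candidates always allow a distinct assignment. Proposition 1 shows that Theorem 3 already fails with two types. The next result shows that its two signals cannot be replaced by one.

**Proposition 2.** *There are an SCF and a single-type agent who can potentially undermine two members of $\mathcal A_F$ but cannot remove both with any signal.*

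*Proof.* There are three outcomes, worth $0$, $1$, and $2$ to the agent. Keep the bystanders of Section 4, and let an indifferent analyst have types $x,t,t',c$. Choose $F$ so that $v(x)=0$, $v(c)=1$, and $v(t)=v(t')=2$. Let $\mu(x)=3/4$.

Let $\alpha$ be the cycle $x\mapsto t\mapsto t'\mapsto c\mapsto x$, and let $\alpha'$ be the same cycle with $t$ and $t'$ exchanged. The witnesses are $t',c$ for $\alpha$ and $t,c$ for $\alpha'$.

Any signal has a posterior $p$ with $p(x)\ge3/4$. By symmetry assume $p(t)\ge p(t')$. The agent's truthful payoff is at most $1/2$, so no admissible proposal raises her payoff at $x$. Her only possible gain is one unit at $c$, which $\alpha$ reports with probability $p(t')$. To be admissible, she must give up at least one unit at $t$ or $t'$. These are reported with probabilities $p(x)$ and $p(t)$, both at least $p(t')$. So she does not undermine $\alpha$. ∎

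## 7 Conclusion

One informed agent and one bit per surviving equilibrium is the exact worst-case cost of restoring full implementation by Yan's method. The number of agents can be reduced when the recipients have no private information, but the number of bits cannot. We do not know whether the logarithm in Corollary 2 can be replaced by a constant. Our lower bounds also use the absence of lotteries and unrestricted transfers, and it remains to be seen what survives of them when those instruments are available.

## A Appendix: Omitted proofs

**Proof of Lemma 1.** (a) If nobody removes $\alpha$, choose for each agent a realization after which she does not undermine it. Jackson's necessary condition fails at this profile of realizations.

(b) Incentive compatibility holds after every profile, because only agents with a dominant strategy change their beliefs. By Jackson's theorem, it remains to undermine each $\alpha$ that is not an equilibrium of the direct mechanism at the prior. Some type $\theta_i$ then has a report $\theta_i'$ that is strictly better than $\alpha_i(\theta_i)$.

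If agent $i$'s signal is uninformative, the proposal $F(\theta_i',\cdot)$ undermines $\alpha$. Otherwise truth-telling is dominant for her. It is then at least as good as $\alpha_i(\theta_i)$ against every $\alpha z$, and strictly better against some $\alpha z$. Hence $F(\theta_i,\cdot)$ undermines $\alpha$ at every full-support belief. Both proposals are admissible by incentive compatibility. ∎

**Proof of Theorem 1.** Let $D=\{1,\dots,m\}$. Write $d\sim e$ if $d=e$ or if both lie in $D_0$. Call agent $0$ the expert and the members of $J$ observers.

*Types and prior.* The expert's type set $X$ is the union of the blocks $\{x\}$ and
$$B_d=\{c_{d0},c_{d1},g_{d0},g_{d1}\},\qquad d\in D.$$
Let $f:X\to(0,1)$ equal $1/(m+2)$ at $x$ and $(d+1)/(m+2)$ on $B_d$.

The expert's type is drawn in proportion to the following weights. For $d\in D_1$, each $c_{db}$ has weight $1$ and each $g_{db}$ has weight $3$. For $d\in D_0$, each member of $B_d$ has weight $8m$. The weight of $x$ is the sum of all other weights, so $x$ has probability $1/2$.

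Each observer's type lies in $D\cup\{+,-\}$. Given $\theta_0$, the observers' types are independent, and equal $d$, $+$, and $-$ with probabilities
$$\lambda_d,\qquad \tfrac12 f(\theta_0),\qquad \tfrac12\bigl(1-f(\theta_0)\bigr).$$
Here the $\lambda_d$ are positive, sum to $1/2$, and are chosen so that these $m+2$ probabilities are distinct when $\theta_0=x$. Write $\omega$ for a profile of observer types and $\mathbf d$ for $(d,\dots,d)$.

*Deceptions.* Define $a_d:X\to B_d$ by $a_d(x)=c_{d0}$ and
$$a_d(c_{eb})=a_d(g_{eb})=\begin{cases}g_{db}&\text{if }e\sim d,\\ c_{d1}&\text{otherwise.}\end{cases}$$
Under $\alpha^d$, the expert plays $a_d$ and every observer always reports $d$.

*Outcomes and payoffs.* The outcome set consists of $\Theta$, one prize for each observer, and two outcomes $\mathrm{win}_\omega$ and $\mathrm{lose}_\omega$ for each $\omega$. Let $F(\theta)=\theta$. Fix $0<\varepsilon<\min_{\theta_0,\omega}\mu(\omega\mid\theta_0)$.

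At an outcome $(r,\omega)\in\Theta$, the expert of type $\theta_0$ gets $0$ if $\omega=\mathbf d$ and $r=a_d(\theta_0)$ for some $d$. Otherwise she gets $-\varepsilon$ if $r=\theta_0$, and $-1$ if not. Outside $\Theta$ she gets $-1$, except that type $x$ gets
$$-\varepsilon\mu(\omega\mid x)\ \text{ at }\mathrm{win}_\omega,\qquad -\varepsilon-\varepsilon\mu(\omega\mid x)\ \text{ at }\mathrm{lose}_\omega .$$

At $(r,\omega)$, observer $i$ gets $(1-f(r))^2$ if her type is $+$, and $f(r)^2$ if it is $-$. If her type is $d$, she gets $1$ when $i\in N(d)$, $r\in\{c_{d0},c_{d1}\}$, and $\omega_k=d$ for all observers $k\ne i$. She gets $0$ at all other outcomes in $\Theta$. Outside $\Theta$, each of her types gets $2$ at her own prize and $1$ elsewhere.

Each observer's unique best outcome is her prize, and no prize is best for the expert. Since $|J|\ge2$, the environment is economic.

*Step 1: equilibria of the direct mechanism.* An observer's payoff does not depend on her own report. So truth-telling is dominant for her, and every strategy is a best response.

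If the observers always report $\mathbf d$, the expert's unique best response is $a_d$. In particular, truth-telling is not dominant for the expert. Suppose instead that the observers' report is not constantly equal to any $\mathbf d$. A lie by the expert pays $0$ against at most one profile, which has the form $\mathbf d$, and pays $-1$ against the rest. Its expected payoff is therefore below $-\varepsilon$, and truth-telling is her unique best response.

Thus $F$ is incentive-compatible. The set $\mathcal A_F$ consists of the $\alpha^d$ and of deceptions in which the expert is truthful and some observer is not.

*Step 2: the expert.* Consider a deception of the second kind. A map from a finite set to itself that preserves a distribution with distinct positive probabilities is the identity. So the deception changes the distribution of the observers' reports given $x$, and some $\omega$ is reported with probability above $\mu(\omega\mid x)$.

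Let $y$ select $\mathrm{win}_\omega$ at $\omega$ and $\mathrm{lose}_\omega$ elsewhere. Under truth-telling, $y$ gives type $x$ exactly $-\varepsilon$, as does $F$, and it gives the other types $-1$. So $y$ is admissible. Under the deception, type $x$ gets more than $-\varepsilon$ from $y$ and exactly $-\varepsilon$ from $F$. The expert therefore undermines the deception at the prior.

Under $\alpha^d$ the expert gets her maximal payoff in every state, so she cannot undermine $\alpha^d$ at any belief.

*Step 3: admissible proposals respect the blocks.* Fix an observer $i$ and a realization $s$ of any signal. Let $p$ be the distribution on $\Theta_{-i}$ proportional to $\mu(z)\sigma_i(s\mid z)$, where $\mu(z)$ is the marginal prior. Write $z_0$ for the expert's coordinate of $z$.

Every type in $D$ holds the belief $p$. Types $+$ and $-$ hold beliefs proportional to $p(z)f(z_0)$ and $p(z)(1-f(z_0))$. Adding their unnormalized admissibility constraints gives
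$$\sum_zp(z)\,\Phi(z,y(z))\le\sum_zp(z)f(z_0)(1-f(z_0)),$$
where $\Phi(z,a)=f(z_0)u_i(a,+)+(1-f(z_0))u_i(a,-)$. For $a=(r,\omega)\in\Theta$,
$$\Phi(z,a)=f(z_0)(1-f(z_0))+(f(r)-f(z_0))^2 ,$$
while $\Phi(z,a)\ge1$ for $a\notin\Theta$. Since $p$ has full support, every admissible $y$ has $y(z)\in\Theta$ for all $z$, with the expert's coordinate in the same block as $z_0$.

*Step 4: an observer serves at most one equivalence class.* Suppose that $i$ undermines $\alpha^d$ with $y$. All of the expert's reports lie in $B_d$. By Step 3, types $+$ and $-$ are unaffected by $y$, and types $e\ne d$ get $0$. So the type that gains is $d$, and $i\in N(d)$.

Let $\hat c_b$ and $\hat g_b$ be the profiles in which the expert has type $c_{db}$ or $g_{db}$, respectively, and all other observers have type $d$. Put
$$P_x=p(z_0=x),\qquad P_d=p\Bigl(z_0\in\bigcup_{e\sim d}B_e\Bigr).$$
The distribution $q$ of reports under $\alpha^d$ is supported on these four profiles, with
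$$q(\hat c_0)=P_x,\qquad q(\hat c_1)=1-P_x-P_d,\qquad q(\hat g_0)+q(\hat g_1)=P_d .$$

Let $Y$ be the set of profiles at which $y$ gives type $d$ the payoff $1$, and let $T=\{\hat c_0,\hat c_1\}$. Then $p(Y)\le p(T)$ and $q(Y)>q(T)$. Hence $Y$ contains some $\hat g_b$ and omits some $\hat c_{b'}$. It follows that
$$P_d>\min\{P_x,\;1-P_x-P_d\}.$$
Every signal has a realization with $P_x\ge1/2$, since the prior probability of $x$ is $1/2$. At that realization $P_d\le P_x$, so $P_d>(1-P_x)/2$. This holds for at most one equivalence class. Therefore:

$(\ast)$ *If observer $i$ removes $\alpha^d$ and $\alpha^e$ with one signal, then $i\in N(d)\cap N(e)$ and $d\sim e$.*

*Step 5: part (a).* At the prior, the other observers all have type $d$ with a probability that does not depend on $\theta_0$.

If $d\in D_1$, then $p(\hat g_b)=\frac32p(T)$. No admissible $Y$ contains a $\hat g_b$, so $\alpha^d$ survives.

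If $d\in D_0$ and $i\in N(d)$, swap the outcomes at $\hat c_1$ and $\hat g_1$. Only type $d$ is affected, and the two profiles are equally likely, so the swap is admissible. In units of the prior weights, $q(\hat g_1)\ge16m$ and $q(\hat c_1)=8|D_1|\le8m$. Hence $i$ undermines $\alpha^d$. By Steps 2 and 4, no agent outside $N(d)$ does.

For $i\in N(d)$, the profiles $\hat c_0$ and $\hat c_1$ are witnesses against $\alpha^d$. Their images $\hat g_0$ and $\hat g_1$ are fixed by $\alpha^d$, so $i$ can potentially undermine it. For an observer $i\notin N(d)$, a witness $z$ would have to be weakly better than its image for both $+$ and $-$. This forces $z_0\in B_d$, and then all of her types are indifferent. So she has no witness. The expert cannot potentially undermine anything, because truth-telling is not dominant for her.

*Step 6: part (b).* Suppose $F$ is fully implementable with respect to some signals. By Lemma 1 and Step 2, each $\alpha^d$ is removed by some observer $i(d)$. By $(\ast)$, $i(d)\in N(d)$, and the agents $i(d)$ for $d\in D_1$ differ from one another and from every $i(e)$ with $e\in D_0$. The assignment condition holds with $J'=\{i(d):d\in D_1\}$.

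The converse is an instance of Yan's theorem, and we check it directly. Tell the observer assigned to $d\in D_1$ whether $\theta_0\in\{x,c_{d1},g_{d0}\}$, with error probability $\gamma$. Put $b=1$ after "yes" and $b=0$ after "no". As $\gamma\to0$, both $p(\hat g_b)$ and $q(\hat c_b)$ vanish, while $p(\hat c_b)$ stays bounded away from zero. Also $q(\hat g_b)\ge p(\hat c_b)$. For small $\gamma$, swapping the outcomes at $\hat c_b$ and $\hat g_b$ is therefore admissible and profitable. Give everyone else an uninformative signal and apply Lemma 1. ∎

**Proof of Theorem 2.** Besides the observers there are an expert, a selector, and two single-type bystanders.

*The environment.* Let $Q=\{0,1\}^m$. The expert's type $\theta_1$ lies in $Q\cup\{c_0,c_1,g_0,g_1\}$, and the selector's type $\theta_2$ lies in $\{0,\dots,m+1\}$. The two types are independent. The members of $Q$ are equally likely, and so are the expert's other four types. Choose the marginals so that the event
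$$E=\{\theta_1\notin Q\text{ or }\theta_2\ne0\}$$
has probability
$$0<\delta\le\min\Bigl\{\frac{\eta}{m+1},\ \frac1{1+m2^m}\Bigr\}.$$
No state then has probability above $2^{-m}$.

The outcomes are the pairs $(a,k)\in\Theta_1\times\Theta_2$ and one further outcome $a^*$. Let $F(\theta)=(\theta_1,\theta_2)$. For $1\le j\le m$ define
$$a_j(x)=c_{x_j}\quad(x\in Q),\qquad a_j(c_b)=a_j(g_b)=g_b .$$
Under $\alpha^j$, the expert plays $a_j$. The selector reports $0$ if her type is $0$, and reports $j$ otherwise.

Fix $\varepsilon>0$ below the probability of every selector type. Payoffs at $(a,k)$ are as follows.

- The expert gets $0$ if $a=a_j(\theta_1)$ and $k\in\{0,j\}$ for some $1\le j\le m$. Otherwise she gets $-\varepsilon$ if $a=\theta_1$, and $-1$ if not.
- The selector gets $-1$ if exactly one of $k$ and $\theta_2$ is zero, or if $a\in Q$ and $k\ne\theta_2$. Otherwise she gets $0$.
- Each observer gets $1$ on $T=\{(c_0,0),(c_1,0)\}$ and $0$ elsewhere.
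- Each bystander gets $0$.

At $a^*$, the expert and the selector get $-1$, the observers get $0$, and the bystanders get $1$. The environment is therefore economic.

*Step 1: equilibria of the direct mechanism.* Truth-telling always gives the selector $0$, so in equilibrium she gets $0$ in every state. Thus she reports $0$ exactly when her type is $0$, and she is truthful if the expert ever makes a report in $Q$. Let $R$ be the set of her nonzero reports.

If $R=\{j\}$ with $j\le m$, the expert's unique best response is $a_j$. This gives $\alpha^j$, which is an equilibrium because both agents get their maximal payoffs.

Otherwise $R$ contains $m+1$ or two distinct numbers $j,k\le m$. Choose $x\in Q$, with $x_j\ne x_k$ in the second case. Every lie by type $x$ pays $-1$ against some member of $R$, and so pays less than $-\varepsilon$ in expectation. Hence type $x$ is truthful, and the selector must be truthful too. Then $m+1\in R$, and the same comparison makes truth-telling the unique best response of every expert type.

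So $F$ is incentive-compatible and $\mathcal A_F=\{\alpha^1,\dots,\alpha^m\}$. Every observer can potentially undermine $\alpha^j$: the two members of $T$ are witnesses, and their images $(g_0,0)$ and $(g_1,0)$ are fixed.

No other agent can undermine $\alpha^j$ at any belief. The expert and the selector already get their maximal payoffs, and a bystander's admissible proposals never use $a^*$.

*Step 2: removing $\alpha^j$ requires learning $x_j$.* Suppose an observer with posterior $p$ undermines $\alpha^j$, and let $Y$ be the set of profiles at which her proposal pays her $1$. Then $p(Y)\le p(T)$ and $Y\ne T$, so $Y$ omits some $(c_b,0)$.

Write $x=\theta_1$ on $E^c$. Under $\alpha^j$, the report $(c_b,0)$ has probability $p(E^c\cap\{x_j=b\})$, and all reports outside $T$ together have probability $p(E)$. Since she gains,
$$\min_b\,p(E^c\cap\{x_j=b\})<p(E).$$

Now suppose she removes $\alpha^j$. After each realization, guess the value of $x_j$ that is more likely given $E^c$. Averaging the last inequality over realizations gives
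$$\Pr(E^c\text{ and the guess of }x_j\text{ is wrong})<\delta. \tag{1}$$

*Step 3: the lower bounds.* Let observer $i$ remove $n_i\ge1$ deceptions with at most $k_i$ realizations. By (1), conditional on $E^c$ she guesses the corresponding $n_i$ bits with probability greater than
$$1-\frac{m\delta}{1-\delta}\ge1-2^{-m}.$$
These bits are uniformly distributed and she has at most $k_i$ possible guesses, so this probability is at most $k_i2^{-n_i}$. Hence $k_i>2^{n_i}-1$, that is, $n_i\le\lfloor\log_2k_i\rfloor$.

Taking $k_i=1$ shows that $\mathcal A_F^u=\varnothing$. By Lemma 1, implementation requires $\sum_in_i\ge m$, which proves necessity in (a).

For (b), guess each bit from the realization of an observer who removes the corresponding deception, and guess $\theta_2=0$. By (1), the error probability is at most $\delta+m\delta\le\eta$.

*Step 4: sufficiency in (a).* Split $\{1,\dots,m\}$ into sets $S_i$, possibly empty, with $2^{|S_i|}\le k_i$. Observer $i$ receives $s\in\{0,1\}^{S_i}$. If $\theta_1\in Q$, then $s$ equals its restriction to $S_i$ with probability $1-\gamma$ and is drawn uniformly otherwise. If $\theta_1\notin Q$, then $s$ is uniform.

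For $j\in S_i$, swap the outcomes at $(c_{1-s_j},0)$ and $(g_0,0)$. These profiles are equally likely after every realization, so the swap is admissible. As $\gamma\to0$, the probability that $\alpha^j$ reports the first profile vanishes, while the probability that it reports the second stays bounded away from zero. For small $\gamma$, observer $i$ removes $\alpha^j$. Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Let $X=\Theta_{-i}$, and let $v_1>\dots>v_K$ be the values of $v$. If $K=1$ there are no witnesses, so assume $K\ge2$. Let $L_k=v^{-1}(v_k)$ and $U_k=L_1\cup\dots\cup L_k$. A witness is a state $z$ with $v(\alpha z)<v(z)$.

*The signal.* Fix $t\in L_1$. Choose $\eta\in(0,1/2)$ such that, if $K\ge3$,
$$(1+2\eta)(v_2-v_3)<v_1-v_3. \tag{2}$$
Define weights
$$w=3\text{ on }L_1\setminus\{t\},\qquad w(t)=1+\eta,\qquad w=\frac1{|L_2|}\text{ on }L_2,\qquad w=\varepsilon^{k-2}\text{ on }L_k\ (k\ge3).$$
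Take $\varepsilon>0$ small enough that the following hold.

1. The states outside $U_2$ have total weight below $\eta/|L_2|$.
2. Every state outweighs all states of strictly lower value together.
3. If $K\ge3$, then $\varepsilon(v_1-v_3)\le(v_2-v_3)/|L_2|$.

Let $\bar w=\sum_zw(z)$. For $x\in X$ and $W>\bar w$, put
$$p^x=\frac{w+W\mathbf 1_x}{\bar w+W},\qquad \lambda_x=\frac{(\bar w+W)\mu(x)-w(x)}{W}.$$
Choose $W$ large enough that every $\lambda_x$ is positive. Then $\sum_x\lambda_x=1$ and $\sum_x\lambda_xp^x=\mu$. So $\sigma^t(x\mid z)=\lambda_xp^x(z)/\mu(z)$ is a full-support signal whose realization $x$ has posterior $p^x$.

**Claim.** *Suppose that $\alpha$ is not undermined after realization $x$, and that $z$ is a witness with $\alpha z\ne x$. Then $z=t$, no other member of $L_1$ is a witness, and $\alpha x\in L_1$.*

To prove the claim, use the unnormalized belief $p=w+W\mathbf 1_x$, and let $q(c)=p(\alpha^{-1}(c))$. If $g\ne x$ and $v(c)>v(g)$, then $p(c)>p(g)$, so swapping the outcomes at $c$ and $g$ is admissible. No such swap is profitable. Therefore
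$$g\ne x\ \text{ and }\ v(c)>v(g)\quad\Longrightarrow\quad q(c)\ge q(g). \tag{3}$$

*Step 1: a counting argument.* Let $z\in L_k$ be any witness with $g=\alpha z\ne x$. By (3), every $c$ with $v(c)>v(g)$ has $q(c)\ge w(z)$. By property 2, each such $c$ has a preimage in $(U_k\cup\{x\})\setminus\{z\}$. There are at least $|U_k|$ such states $c$ and at most $|U_k|$ available preimages. Consequently
$$x\notin U_k,\qquad g\in L_{k+1},\qquad \alpha\text{ maps }(U_k\setminus\{z\})\cup\{x\}\text{ bijectively onto }U_k. \tag{4}$$
In particular $\alpha x\ne x$. Since $q(\alpha x)\ge W>q(c)$ for every $c\ne\alpha x$, (3) also gives $\alpha x\in L_1$.

*Step 2: if $k=1$, then $z=t$.* By (4), $z$ is the only witness in $L_1$. Suppose $z\ne t$. Then $c=\alpha t$ lies in $L_1$, and $t$ is its only preimage in $L_1\cup\{x\}$. Hence
$$q(c)<2(1+\eta)<3=w(z),$$
contrary to Step 1.

*Step 3: $k\ge2$ is impossible.* If $k>2$, then by (4) the map $\alpha$ sends $U_2\cup\{x\}$ injectively into $U_k$. As $\alpha x\in L_1$, some member of $U_2$ is sent into $U_k\setminus U_2$. That member is a witness whose image is not $x$. By (4) applied to it, it drops exactly one level, so it lies in $L_2$. We may therefore assume $k=2$, so that $g\in L_3$.

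By (4), every $c\in L_2$ has exactly one preimage in $U_2\cup\{x\}$. This preimage is not $x$, and if it lies in $L_1$, then it is $t$ by Step 2.

If $|L_2|\ge2$, some $c\in L_2$ thus has this preimage in $L_2$, and $q(c)<(1+\eta)/|L_2|$ by property 1. If $L_2=\{c\}$, then $q(c)<1+2\eta$. In both cases we have found $c\in L_2$ with
$$q(c)<(1+2\eta)w(z)\le(1+2\eta)q(g).$$
Let $y$ agree with $F$ except that $y(c)=F(g)$ and $y(g)=F(t)$. It is admissible by property 3. Its gain under $\alpha$ is
$$q(g)(v_1-v_3)-q(c)(v_2-v_3),$$
which is positive by (2). This contradiction proves the claim.

Now let $z,z'$ be witnesses as in Definition 2, and suppose that $\sigma^t$ fails to remove $\alpha$ because of the realization $x$. Since $\alpha z\ne\alpha z'$, we may assume $\alpha z\ne x$. By the claim, $z=t$ is the only witness in $L_1$.

If $|L_1|\ge2$, this cannot be true for two different choices of $t$. Any two different choices therefore give the required pair of signals.

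If $L_1=\{t\}$, then $z'\ne t$, so the claim forces $\alpha z'=x$. It also gives $\alpha x=t$. Thus $\alpha\alpha z'=z$, which Definition 2 excludes. So $\sigma^t$ removes every deception that the agent can potentially undermine. ∎

**Proof of Corollary 2.** Give each member of $J$ with a unique favorite state her signal from Theorem 3. Give each other member one of her two signals, chosen uniformly and independently. Give all agents outside $J$ uninformative signals.

Each surviving deception fails to be removed with probability less than $2^{-\log_2m}=1/m$. Hence some choice of signals removes all $m$ of them. The agents outside $J$ still undermine every member of $\mathcal A_F^u$, and Lemma 1 applies. ∎
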